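# Cubic Power and Gelfand Limit of a Random Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gelfand limit of a third order tensor is the growth rate of its iterated cubic powers. We determine it for a large random tensor. Suppose that the tensor has $N$ entries and that no dimension exceeds $N^{1/2-\epsilon}$, where $\epsilon>0$ is fixed. Suppose that the entries are independent copies of a symmetric subgaussian variable with variance one and a density of bounded variation. We show that the Gelfand limit is $(1+o(1))N^{1/4}$ with probability tending to one. For a $d\times d\times d$ tensor this is $d^{3/4}$, while the spectral norm is $O(d^{1/2})$ and every tensor norm is at least $(1-o(1))d$. For Gaussian entries and fixed $\lambda\ge0$, adding a rank-one tensor of norm $\lambda N^{1/4}$ changes the Gelfand limit to $(\max\{1,\lambda\}+o(1))N^{1/4}$. If $\lambda>1$, the normalized cubic powers converge to a rank-one tensor whose direction is close to that of the added tensor.

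**Key words.** Random tensor, cubic power, Gelfand limit, tensor norm, spiked tensor model.

## 1 Introduction

A tensor of data is often modelled as a low rank signal plus random noise [15]. To use a numerical invariant of such a tensor, one needs to know its value on pure noise, and how strong a signal must be to change that value.

For the spectral radius of a matrix, both answers are known. Let $G$ be a $d\times d$ matrix with independent standard Gaussian entries. Then
$$\rho(G)=\lim_{k\to\infty}\|G^k\|^{1/k}=(1+o(1))\sqrt d$$
with probability tending to one. The upper bound is due to Geman [8] and to Bai and Yin [2], and the lower bound follows from the circular law [1]. A perturbation of bounded rank and norm $O(\sqrt d)$ changes this value only if it has an eigenvalue beyond $\sqrt d$ in modulus [16].

Qi, Hu, Zhang and Chen [14] found a counterpart of the spectral radius for third order tensors. They defined the cubic power $\mathcal A^3$ of a tensor $\mathcal A$, and proved that the Gelfand limit
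$$\rho(\mathcal A)=\lim_{m\to\infty}\|\mathcal A^{3^m}\|^{1/3^m}$$
exists and does not depend on the norm. They computed it for one small randomly generated tensor. Its value on a large random tensor does not seem to have been considered.

We answer this question. Let $\mathcal G\in\Re^{d_1\times d_2\times d_3}$ and $N=d_1d_2d_3$, with $\max_c d_c\le N^{1/2-\epsilon}$. Let the entries be independent copies of a symmetric subgaussian variable with variance one and a density of bounded variation. We prove that, with probability tending to one,
$$\rho(\mathcal G)=(1+o(1))\,(d_1d_2d_3)^{1/4}.$$
For Gaussian entries, unit vectors $\mathbf x,\mathbf y,\mathbf z$ and fixed $\lambda\ge0$, we prove more generally that
$$\rho\big(N^{-1/4}\mathcal G+\lambda\,\mathbf x\circ\mathbf y\circ\mathbf z\big)\to\max\{1,\lambda\}\quad\text{in probability.}$$

The main difficulty is the lower bound. Each cubic power gives an upper bound for $\rho$, but a lower bound concerns all the powers at once. Moment estimates reach only the first $O(\ln N)$ cubings, and we have no eigenvalues to take the place of the circular law.

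The closest earlier work is the following. Carrozza and Tanasa [4], building on Gurau [9], graded the Feynman graphs of the quartic form $\langle\mathcal A,\mathcal A^3\rangle$ by the genera of three surfaces. We use these surfaces. Evnin [5] applied similar graphs to a fixed number of steps of the vector power method for a random tensor, and used the result to suggest the size of its largest eigenvalue. Contractions of fixed size were applied to signal recovery in [13]. For a $d\times d\times d$ tensor, our critical signal strength $d^{3/4}$ equals the threshold of the unfolding method found by Ben Arous, Huang and Huang [3]; see also Feldman and Donoho [6]. We therefore do not claim a better recovery threshold. None of these works treats the Gelfand limit.

In Section 2, we give two deterministic lower bounds for the Gelfand limit. One holds near a rank-one tensor. The other carries a lower bound from one point of a polynomial curve to most other points.

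In Section 3, we attach a graph to a repeated product of tensors and count the pairings of its vertices. In Section 4, this gives second moment estimates for products whose degree is a small power of $N$.

In Section 5, we treat the case $\lambda>1$.

In Section 6, we treat the case $0\le\lambda\le1$, which includes pure noise. From the noise itself we build a direction $\mathcal V$. Moving far in this direction makes a prescribed cubic power almost rank-one, so that Section 2 applies. Moving a short distance in this direction hardly changes the distribution of the tensor. Together, these two facts give the lower bound.

In Section 7, we state the main theorem and compare the Gelfand limit with tensor norms. Section 8 lists what remains open.

Tensors are written as calligraphic letters, vectors as bold letters, and outer products with $\circ$. From now on $\|\cdot\|$ is the Frobenius norm. When the letters $a,b,c$ denote modes, they stand for $1,2,3$ in some order.

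## 2 Two Lower Bounds for the Gelfand Limit

For $\mathcal A,\mathcal B,\mathcal C\in\Re^{d_1\times d_2\times d_3}$, define the triple product by
$$[\mathcal A,\mathcal B,\mathcal C]_{ijk}=\sum_{i',j',k'}a_{ij'k'}\,b_{i'jk'}\,c_{i'j'k}.\tag{2.1}$$
The cubic power is $\mathcal A^3=[\mathcal A,\mathcal A,\mathcal A]$, and $\mathcal A^{3^{m+1}}=(\mathcal A^{3^m})^3$. The triple product commutes with an orthogonal change of basis in each mode. We also use (2.1) for complex entries, without conjugation. In both cases the Cauchy inequality gives
$$\|[\mathcal A,\mathcal B,\mathcal C]\|\le\|\mathcal A\|\,\|\mathcal B\|\,\|\mathcal C\|.$$
By [14, Section 7], the sequence $\|\mathcal A^{3^m}\|^{1/3^m}$ is non-increasing with limit $\rho(\mathcal A)$. Moreover, $\rho(t\mathcal A)=|t|\rho(\mathcal A)$ and $\rho(\mathcal A^3)=\rho(\mathcal A)^3$.

**Proposition 2.1** *Suppose that $\mathcal U$ is a rank-one tensor of norm one, and $\|\mathcal A-\mathcal U\|\le\eta\le1/10$. Then $|\ln\rho(\mathcal A)|\le2\eta$, and $\mathcal A^{3^m}/\|\mathcal A^{3^m}\|$ converges to a rank-one tensor within distance $6\eta$ of $\mathcal U$.*

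**Proof** Let $\mathcal U_1=\mathbf x\circ\mathbf y\circ\mathbf z$ maximize $\sigma=\langle\mathcal A,\mathcal U_1\rangle$ over unit vectors $\mathbf x,\mathbf y,\mathbf z$. Then $|\sigma-1|\le\eta$ and $\|\mathcal A-\sigma\mathcal U_1\|\le\eta$. Hence $\|\mathcal U_1-\mathcal U\|\le3\eta$.

Write $\mathcal A=\sigma(\mathcal U_1+\mathcal B)$, so that $\|\mathcal B\|\le10\eta/9$. By optimality, $\sum_{j,k}b_{ijk}y_jz_k=0$ for all $i$. By (2.1), this means that $[\mathcal B,\mathcal U_1,\mathcal U_1]=0$. The other two terms linear in $\mathcal B$ vanish in the same way. Since $\mathcal U_1^3=\mathcal U_1$, we get $\mathcal A^3=\sigma^3\mathcal A_1$ with
$$\|\mathcal A_1-\mathcal U_1\|\le3\|\mathcal B\|^2+\|\mathcal B\|^3\le\eta/2.$$

Repeat this step, starting from $\mathcal A_0=\mathcal A$ and $\mathcal U_0=\mathcal U$. We obtain $\mathcal A_j^3=\sigma_j^3\mathcal A_{j+1}$, where
$$|\sigma_j-1|\le2^{-j}\eta,\qquad\|\mathcal A_j-\mathcal U_j\|\le2^{-j}\eta,\qquad\|\mathcal U_{j+1}-\mathcal U_j\|\le3\cdot2^{-j}\eta.$$
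Thus $\ln\rho(\mathcal A)=\sum_j3^{-j}\ln\sigma_j$, which is at most $4\eta/3$ in absolute value. The tensors $\mathcal A_j$ converge to $\lim_j\mathcal U_j$, and both claims follow. □

We next use Cartan's minimum modulus theorem [11, Chapter I, Theorem 11]. Let $f$ be holomorphic on the closed disc of center $\zeta_0$ and radius $2eZ$, with $f(\zeta_0)=1$ and $|f|\le e^M$. For $0<\eta<1$, put $\beta(\eta)=2+\ln(3e/(2\eta))$. The theorem says that $|f|\ge e^{-\beta(\eta)M}$ on the disc $|\zeta-\zeta_0|\le Z$, outside a family of discs whose radii add up to at most $4\eta Z$.

**Proposition 2.2** *Let $\mathcal P(\zeta)$ be a polynomial whose coefficients are real third order tensors, and let $Z\ge1$. Suppose that $\rho(\mathcal P(Z))\ge1$, and that $\|\mathcal P(\zeta)\|\le e^M$ for all complex $\zeta$ with $|\zeta|\le7Z$. Then, for $0<\eta<1$, the set*
$$\{t\in[0,1]:\rho(\mathcal P(t))<e^{-\beta(\eta)M}\}$$
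*has Lebesgue measure at most $8\eta Z$.*

**Proof** Let
$$f_l(\zeta)=\langle\mathcal P(\zeta)^{3^l},\mathcal P(Z)^{3^l}\rangle\big/\|\mathcal P(Z)^{3^l}\|^2.$$
This is a polynomial with $f_l(Z)=1$. Since $\|\mathcal P(Z)^{3^l}\|\ge1$, we have $|f_l(\zeta)|\le\|\mathcal P(\zeta)^{3^l}\|\le e^{3^lM}$ for $|\zeta|\le7Z$. By Cartan's theorem with $\zeta_0=Z$, the set
$$B_l=\{t\in[0,1]:\|\mathcal P(t)^{3^l}\|^{1/3^l}<e^{-\beta(\eta)M}\}$$
has measure at most $8\eta Z$. The sets $B_l$ increase with $l$, and their union is the set in the statement. □

## 3 Graph of a Repeated Product

A repeated triple product is described by a finite rooted tree $\tau$ in which every inner node has three ordered children, with a tensor placed at each leaf. We name a leaf by the word $x$ in the letters $1,2,3$ that leads to it. The length $|x|$ is its depth. The three subtrees below the root are the *branches* $1,2,3$. The full tree of height $m$, with $\mathcal A$ at every leaf, has value $\mathcal A^{3^m}$.

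The graph of $\tau$ has the leaves as vertices and is defined recursively. A single leaf has three free ends, coloured $1,2,3$. For a larger tree and each colour $c$, we join the free ends of colour $c$ of the branches $a$ and $b$ into an edge of colour $c$. The free end of colour $c$ of branch $c$ stays free. This is the pattern of indices in (2.1).

From now on $\tau$ has more than one leaf. Take two copies of its graph, called the *halves*, and join their free ends of equal colour. Call the result $H$. If $\mathcal T$ is the value of $\tau$, then $\|\mathcal T\|^2$ is obtained as follows. Give each edge of colour $c$ an index in $\{1,\dots,d_c\}$, multiply the resulting entries at all vertices, and sum over the indices.

The graph $H$ arises from the triangular prism by repeatedly replacing a vertex by a triangle. Hence it is connected, simple and planar. Give a vertex $x$ the *sign* $(-1)^{|x|}$ in the first half, and $(-1)^{|x|+1}$ in the second half.

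**Proposition 3.1** *The edges of colours $a$ and $b$ form a Hamiltonian cycle $\Gamma_c$ of $H$. The leaves below any node are consecutive on $\Gamma_c$, and in each half the branch $c$ lies between the other two branches. Two vertices at odd distance on each of $\Gamma_1,\Gamma_2,\Gamma_3$ have opposite signs.*

**Proof** By induction, in the graph of a tree the edges of colours $a$ and $b$ form a path through all the leaves, between the free ends of these colours. The path runs through the branches $a,c,b$ in this order.

Each branch has an odd number of leaves. Hence, again by induction, the position of $x$ on the path, counted from zero at either end, has the parity of the number of letters $c$ in $x$.

Joining the paths of the two halves gives $\Gamma_c$, and shifts the positions in the second half by an odd number. So the three positions of $x$ add up, modulo 2, to $|x|$ in the first half and to $|x|+1$ in the second half. This proves the last claim. □

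**Definition 3.2** *A configuration is an involution $\pi$ of the vertices of $H$. Its fixed points are called marks, and its other orbits are called pairs. A pair is crossing if it meets both halves. It is $c$-twisted if its vertices are at even distance on $\Gamma_c$.*

*A strand of colour $c$ is a component of the multigraph formed by the pairs and the edges of colour $c$. Its length $\ell$ is the number of its pairs. It is either closed, that is, a cycle with $\ell$ edges, or open, that is, a path between two marks with $\ell+1$ edges. If there are $q$ pairs and $f_c$ closed strands of colour $c$, we put*
$$\omega_c=q-f_a-f_b,\qquad\omega=\omega_1+\omega_2+\omega_3.$$

Every pair lies on three strands. Therefore
$$\omega=\sum_{\text{closed strands}}(\ell-2)+\sum_{\text{open strands}}\ell.\tag{3.1}$$
If there are marks, they cut $\Gamma_c$ into *arcs*, the maximal runs of unmarked vertices. An arc of $\Gamma_c$ is *good* if $\pi$ maps it to itself and it contains no $c$-twisted pair. Otherwise it is *bad*.

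**Proposition 3.3** *(i) If $t\ge0$ of the $c$-twisted pairs are pairwise non-interlacing on $\Gamma_c$, then $\omega_c\ge t-1$.*

*(ii) If there are marks, then $\omega_c$ is at least half the number of bad arcs of $\Gamma_c$.*

**Proof** We use Euler's formula [12]. A connected surface made of $u$ discs and $q$ bands, with Euler genus $\gamma\ge0$, has $2-\gamma-u+q$ boundary circles.

(i) Take a disc with boundary $\Gamma_c$. For each pair, attach a band at its two vertices, so that one side of the band joins their edges of colour $a$ and the other side joins their edges of colour $b$. The colours alternate on $\Gamma_c$, so the band is twisted exactly when the pair is $c$-twisted.

The boundary circles without marks are the closed strands of colours $a$ and $b$. Hence $f_a+f_b\le1-\gamma+q$. The $t$ given pairs yield $t$ disjoint one-sided closed curves, so $\gamma\ge t$.

(ii) Now use one disc for each arc. Its boundary consists of the arc and the two edges leading to the neighbouring marks, closed up by one marked point. Attach the bands as before. The boundary circles without marked points are again the closed strands of colours $a$ and $b$.

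Every component of the surface has a boundary circle with a marked point. So a component with $u$ discs and Euler genus $\gamma$ contributes at least $u-1+\gamma$ to $\omega_c$. If $u\ge2$, this is at least $u/2$. If $u=1$ and the arc is bad, then $\gamma\ge1$. □

Call a strand *long* if it is closed with $\ell\ge3$, or open with $\ell\ge1$. Let $D_1$ be the number of closed strands of length one, and let $D_2$ be the number of edges on long strands. Let $p$ be the number of edges of $H$ whose ends have opposite signs. The three edges between the halves are of this kind, so $p\ge3$.

**Proposition 3.4** *Every configuration satisfies*
$$D_1\le2\omega+p+6,\qquad D_2\le9\omega+3p+18.$$
*If $H$ has at most $\nu$ vertices, then at most $\nu^{18\omega+6p+37}$ configurations have a given value of $\omega$.*

**Proof** A closed strand of length one is an edge whose ends are paired. Let $t_c$ be the number of such edges that have colour $c$ and ends of equal sign. The ends of such an edge are adjacent on $\Gamma_a$ and on $\Gamma_b$. By Proposition 3.1, they form a $c$-twisted pair.

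In a plane drawing of $H$, at least $t_c/2$ of these edges lie on the same side of $\Gamma_c$, and these are pairwise non-interlacing. Thus $\omega_c\ge t_c/2-1$. Summing over $c$ gives the bound on $D_1$. By (3.1), $\omega\ge D_2/3-D_1$, which gives the bound on $D_2$.

Let $x^c$ denote the neighbour of $x$ along colour $c$. If the edge $\{x,x^c\}$ is not on a long strand, then $\pi(x^c)=\pi(x)^c$. Fix a rooted spanning tree of $H$. Then $\pi$ is determined by its value at the root and by a list of entries $(y,\pi(y))$, one for each vertex $y$ whose edge to its parent is on a long strand. Pad this list to length $9\omega+3p+18$ by repeating the entry of the root. Each entry has at most $\nu^2$ possible values, and the count follows. □

## 4 Second Moment of a Repeated Product

Let $\mathcal G=(g_{ijk})\in\Re^{d_1\times d_2\times d_3}$ and $N=d_1d_2d_3$. We fix $\epsilon>0$ and a random variable $g$, and use the following assumptions.

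* **(A1)** $\max\{d_1,d_2,d_3\}\le N^{1/2-\epsilon}$.
* **(A2)** The $g_{ijk}$ are independent copies of $g$. The variable $g$ is symmetric with variance one, and there is $K\ge1$ such that $\mathbb Eg^{2l}\le K^{l-1}(2l-1)!!$ for all $l\ge1$.
* **(A3)** The variable $g$ has a density of bounded variation.

The moment condition says that $g$ is subgaussian. The standard Gaussian distribution and the uniform distribution on $[-\sqrt3,\sqrt3]$ satisfy (A2) and (A3). We assume (A1) and (A2) from now on. Assumption (A3) is needed only for the lower bound in Theorem 6.3.

Put $\alpha=N^\epsilon$ and $\alpha_c=\sqrt N/d_c$. Then
$$\alpha_c\ge\alpha,\qquad d_c=\alpha_a\alpha_b\ge\alpha^2,\qquad\alpha_1\alpha_2\alpha_3=\sqrt N.\tag{4.1}$$
Let $\mathcal E$ be the tensor whose only nonzero entry is a one in position $(1,1,1)$. For fixed $\lambda\ge0$, let
$$\mathcal X=N^{-1/4}\mathcal G+\lambda\mathcal E.$$
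Let $\mathcal Y$ be obtained from $\mathcal X$ by setting all entries with first index $1$ to zero.

Consider a tree whose leaves carry $\mathcal X$, $\mathcal Y$ or $\mathcal E$, and let $\mathcal T$ be its value. A configuration is *admissible* if every $\mathcal E$-leaf is a mark and no $\mathcal Y$-leaf is a mark. Let $h(\pi)$ be the number of marked $\mathcal X$-leaves, and put
$$w(\pi)=3K^{D_1+D_2}\prod_{c=1}^3\alpha_c^{-\omega_c}.$$
In this section $H$ has at most $\nu$ vertices, where $\nu\ge K$ and $\nu^{60}\le\alpha$. We use the convention $0^0=1$.

**Proposition 4.1** *With sums taken over admissible configurations,*
$$\mathbb E\|\mathcal T\|^2\le\sum_\pi\lambda^{h(\pi)}w(\pi),\qquad\mathbb E\|\mathcal T-\mathbb E\mathcal T\|^2\le\sum_{\pi\text{ has a crossing pair}}\lambda^{h(\pi)}w(\pi).$$
*If $\mathcal T=\mathcal X^{3^m}$, then $\mathbb E\|\mathcal T-\lambda^{3^m}\mathcal E\|^2$ is at most the same sum taken over the configurations with an unmarked vertex in each half.*

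**Proof** Expand $\|\mathcal T\|^2$ as in Section 3, choosing $\lambda\mathcal E$ or $N^{-1/4}\mathcal G$ at each $\mathcal X$-leaf. Mark the vertices that now carry a multiple of $\mathcal E$. In a nonzero term, all edges at marks have index $1$.

The expectation of a term vanishes unless every entry of $\mathcal G$ occurs in it an even number of times. Suppose that the distinct entries occur $2l_1,2l_2,\dots$ times, and put $J=\sum_i(l_i-1)$. By (A2), the expectation of their product is at most $K^J\prod_i(2l_i-1)!!$. The last product counts the pairings of the unmarked vertices in which paired vertices carry the same entry.

We now sum first over the indices and then over these configurations $\pi$. For fixed $\pi$, the index is constant on each strand and equals $1$ on each open strand. We may drop the restriction on the indices at $\mathcal Y$-leaves, because all terms are nonnegative. Hence $\pi$ contributes at most
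$$\lambda^{h(\pi)}N^{-q/2}d_1^{f_1}d_2^{f_2}d_3^{f_3}\,\overline{K^J}=\lambda^{h(\pi)}\,\overline{K^J}\prod_c\alpha_c^{-\omega_c}.\tag{4.2}$$
Here we used (4.1), and the bar is the average over independent uniform indices on the closed strands.

We claim that $\overline{K^J}\le2K^{D_1+D_2}$. Order the closed strands. Let $Q$ be the number of those whose index is $1$, or equals the index of an earlier closed strand of the same colour. Call a closed strand *exceptional* if its index is $1$ or is shared with another closed strand of the same colour. There are at most $2Q$ exceptional strands.

All but at most $D_1+D_2+4Q$ pairs lie on three non-exceptional closed strands of length two. Let $\{x,\pi(x)\}$ be such a pair. Another pair with the same entry would lie on the same three strands, and so would contain $x^1,x^2,x^3$. This is impossible, as $H$ is simple. Therefore $J\le D_1+D_2+4Q$.

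There are at most $2\nu$ closed strands. Given the earlier indices, each is counted in $Q$ with probability at most $\nu/\alpha^2$. Thus
$$\overline{K^{4Q}}\le(1+K^4\nu/\alpha^2)^{2\nu}\le2.$$
This proves the claim, and with it the first inequality.

For the second inequality, each term is replaced by the covariance of the products in the two halves. This covariance is zero if the two products share no entry of $\mathcal G$. Otherwise it is at most the expectation of the whole term.

Suppose that a shared entry occurs $u$ times in one half and $u'$ times in the other. The proportion of the pairings above that have no crossing pair is zero if $u,u'$ are odd. If they are even, it is at most
$$\frac{(u-1)!!\,(u'-1)!!}{(u+u'-1)!!}\le\frac13.$$
So we may keep only the configurations with a crossing pair, at the cost of a factor $3/2$ in (4.2). This factor is included in $w$.

Finally, $\lambda^{3^m}\mathcal E$ is the term of $\mathcal X^{3^m}$ in which every leaf is marked. This gives the last statement. □

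**Proposition 4.2** *For real $\omega_0\ge0$,*
$$\sum_{\pi\text{ has marks},\ \omega\ge\omega_0}w(\pi)\le\nu^{31p}\alpha^{-\omega_0/2},\qquad\sum_{\pi\text{ has no marks}}w(\pi)\le\nu^{31p}\sqrt N.$$

**Proof** By Proposition 3.4, the sum of $3K^{D_1+D_2}$ over the configurations with a given $\omega$ is at most $\nu^{29\omega+10p+62}$.

If there are marks, then every $\omega_c\ge0$ by Proposition 3.3, so $\prod_c\alpha_c^{-\omega_c}\le\alpha^{-\omega}$. If there are none, then every $\omega_c\ge-1$, so $\prod_c\alpha_c^{-\omega_c}\le\sqrt N\alpha^{-(\omega+3)}$.

Since $\nu^{29}\le\alpha^{1/2}$, both sums over $\omega$ are bounded by geometric series with ratio at most $1/2$. It remains to note that $2\nu^{10p+62}\le\nu^{31p}$ for $p\ge3$. □

## 5 A Strong Rank-One Perturbation

Below, "large $N$" and implied constants may depend on $\epsilon$, on $\lambda$ and on the distribution of $g$.

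**Theorem 5.1** *Assume (A1) and (A2), and fix $\lambda>1$. Let $\kappa=\epsilon/11$. For large $N$, the following holds with probability at least $1-N^{-\kappa}$. We have $|\rho(\mathcal X)-\lambda|\le N^{-\kappa}$, and $\mathcal X^{3^l}/\|\mathcal X^{3^l}\|$ converges, as $l\to\infty$, to a rank-one tensor within distance $N^{-\kappa}$ of $\mathcal E$.*

**Proof** Let $n=3^m$, where $m\ge1$ is the least integer with $\lambda^{n/3}\ge N$. Then $n=O(\ln N)$. We apply Section 4 to the full tree of height $m$, with $\nu=2n$. All vertices in one half have the same sign, so $p=3$.

Consider a configuration with marks, with $\omega=0$, and with an unmarked vertex $x$ in the first half. Say that $x$ lies in branch $c$. By Proposition 3.3, all arcs are good. By Proposition 3.1, $\pi(x)$ has the opposite sign, so it lies in the second half.

The vertices $x$ and $\pi(x)$ lie on one arc of $\Gamma_c$. Since branch $c$ is the middle one, this arc contains a whole branch of the first half. Hence $h(\pi)\le2n-n/3$.

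Now apply Propositions 4.1 and 4.2. We separate the configurations without marks, those with marks and $\omega\ge1$, and those with marks and $\omega=0$. For large $N$ this gives
$$\mathbb E\|\lambda^{-n}\mathcal X^{3^m}-\mathcal E\|^2\le\nu^{93}\big(\sqrt N\lambda^{-2n}+\alpha^{-1/2}+\lambda^{-n/3}\big)\le\alpha^{-2/5}.$$
Thus $\|\lambda^{-n}\mathcal X^{3^m}-\mathcal E\|\le\alpha^{-1/10}$ with probability at least $1-\alpha^{-1/5}$. Apply Proposition 2.1, and use $\rho(\lambda^{-n}\mathcal X^{3^m})=(\rho(\mathcal X)/\lambda)^n$. □

## 6 A Weak Rank-One Perturbation

In this section $0\le\lambda\le1$. Let
$$Z=\alpha^{1/72},\qquad R=3^r,$$
where $r\ge2$ is the least integer with $(R-1)\epsilon\ge72$. Then $R$ depends only on $\epsilon$, and $Z^{R-1}\ge N$. Put
$$n=3^m,\qquad\nu=2Rn^2,\qquad\Lambda=\nu^{234},$$
where $m$ is the largest integer such that
$$\Lambda^{R+1}\le Z^{1/2}.\tag{6.1}$$
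Then $n$ has the order of $N^\delta$, for some $\delta\in(0,\epsilon/144)$ depending only on $\epsilon$. For large $N$ we have $n>R$, $\nu\ge K$ and $\nu^{60}\le\alpha$.

Define linear maps $L_j$ and a tensor $\mathcal V$ by
$$L_j(\mathcal B)=[\mathcal B,\mathcal Y^{3^j},\mathcal Y^{3^j}],\qquad\mathcal V=L_0L_1\cdots L_{m-1}(\mathcal E).$$
By (2.1), each $L_j$ is self-adjoint and does not change the first index. So $\mathcal V$ is supported on the entries with first index $1$, while it depends only on the entries of $\mathcal G$ with first index greater than $1$. The reason for this choice is that $L_{m-1}\cdots L_0$ is one of the terms in the derivative of $m$ cubings at $\mathcal Y$, and
$$\langle L_{m-1}\cdots L_0(\mathcal V),\mathcal E\rangle=\|\mathcal V\|^2.\tag{6.2}$$
The tree of $\mathcal V$ has one $\mathcal E$-leaf and $n-1$ $\mathcal Y$-leaves. The leaves that come from $L_j$ have depth $2j+1$. Thus every $\mathcal Y$-leaf has odd depth.

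We study the polynomial
$$\mathcal P(\zeta)=(\mathcal X+\zeta\mathcal V)^{3^{m+r}}=\sum_{s=0}^{Rn}\zeta^s\mathcal C_s.$$
Here $\mathcal C_s=\sum_{|S|=s}\mathcal T_S$, where $S$ runs over sets of leaves of the full tree of height $m+r$. The tree of $\mathcal T_S$ has a *copy* of the tree of $\mathcal V$ at each leaf in $S$, and $\mathcal X$ at the other leaves.

The graph $H$ of $\mathcal T_S$ has at most $\nu$ vertices. Within a half, all $\mathcal X$-leaves have one sign and all $\mathcal Y$-leaves have the other. So an edge within a half whose ends have opposite signs either leaves a copy or ends at an $\mathcal E$-leaf. Hence
$$p\le12s+3.\tag{6.3}$$

**Proposition 6.1** *Let $|S|=s\ge R$, and let $\pi$ be an admissible configuration for $\mathcal T_S$.*

*(i) If $\omega=0$, then there is no crossing pair, and $s=R$.*

*(ii) We always have $\omega\ge(s-R)/9$.*

**Proof** On each $\Gamma_c$, a copy is a run of consecutive vertices with exactly one mark, its $\mathcal E$-leaf. So its $\mathcal Y$-leaves lie on the arcs next to this mark. Also, by Proposition 3.1, if a $\mathcal Y$-leaf lies on a good arc of all three cycles and is paired within its half, then it is paired with an $\mathcal X$-leaf.

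(i) By Proposition 3.3, all arcs are good. We first show that every branch contains a copy. Suppose that branch $a$ does not, and take $c\ne a$. On $\Gamma_c$, the other two branches of the first half form a run that contains all $s$ copies of this half.

Except for the first and the last copy in this run, the arcs next to the $\mathcal E$-leaves stay inside the run. So the $\mathcal Y$-leaves of $s-2$ copies are paired with $\mathcal X$-leaves of two branches. Hence
$$(s-2)(n-1)\le2Rn/3.$$
As $s\ge R\ge9$, we have $s-2\ge7R/9$. This gives $7(n-1)\le6n$, which is false.

Now let $x$ be an unmarked vertex in branch $c$ of a half. On $\Gamma_c$ it lies between the other two branches of this half, and both contain marks. So its arc stays in this half, and there is no crossing pair.

It follows that the $s(n-1)$ $\mathcal Y$-leaves of a half are paired with some of its $Rn-s$ $\mathcal X$-leaves. Thus $s\le R$.

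(ii) Call a copy *regular* if, on each of the three cycles, it is neither the first nor the last copy of its half, and the arcs next to its $\mathcal E$-leaf are good. All $\mathcal Y$-leaves of a regular copy are paired with $\mathcal X$-leaves of the same half. So a half has at most $Rn/(n-1)\le R+1$ regular copies.

At most six copies in a half are first or last on some cycle. Hence at least $2(s-R-7)$ of the $\mathcal E$-leaves of $H$ are next to a bad arc. Each arc is next to at most two marks, so there are at least $s-R-7$ bad arcs. By Proposition 3.3,
$$\omega\ge(s-R-7)/2.$$
This proves (ii) when $s-R\ge9$. When $0<s-R<9$, we have $\omega\ge1$ by (i). When $s=R$, we have $\omega\ge0$ by Proposition 3.3. □

The next proposition shows that $\mathcal P(\zeta)$ is dominated by a multiple of $\zeta^R\mathcal E$ when $|\zeta|$ has the order of $Z$.

**Proposition 6.2** *For large $N$, we have $\mathbb E\mathcal C_R=\mu\mathcal E$ with $1/2\le\mu\le\Lambda^R$, and $\mathbb E\|\mathcal V\|^2\le\Lambda$. Furthermore, the random variable*
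$$\Delta=\sum_{s\ne R}(7Z)^s\|\mathcal C_s\|+(7Z)^R\|\mathcal C_R-\mu\mathcal E\|$$
*satisfies $\mathbb E\Delta=O(Z^{R-1/2})$.*

**Proof** For $s\ge1$, every admissible configuration has marks, and $p\le15s$ by (6.3). There are at most $\nu^s$ sets $S$ of size $s$. Since $\lambda\le1$, Propositions 4.1, 4.2 and 6.1, with the Cauchy inequality, give
$$\begin{aligned}
\mathbb E\|\mathcal C_0\|&\le\Lambda N^{1/4},\\
\mathbb E\|\mathcal C_s\|&\le\Lambda^s&&(1\le s\le R),\\
\mathbb E\|\mathcal C_s\|&\le\Lambda^s\alpha^{-(s-R)/36}=\Lambda^sZ^{-2(s-R)}&&(s>R),\\
\mathbb E\|\mathcal C_R-\mathbb E\mathcal C_R\|&\le\Lambda^R\alpha^{-1/4}=\Lambda^RZ^{-18}.
\end{aligned}$$

Reversing a basis vector other than the first, in any mode, fixes $\mathcal E$ and preserves the distribution of $(\mathcal X,\mathcal Y)$. Therefore $\mathbb E\mathcal C_R=\mu\mathcal E$ for some $\mu$, and $|\mu|\le\Lambda^R$. By (6.1) and $Z^{R-1}\ge N$,
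$$\begin{aligned}
\mathbb E\Delta&\le\Lambda N^{1/4}+R(7\Lambda Z)^{R-1}+(7\Lambda Z)^R\Big(Z^{-18}+\sum_{j\ge1}(7\Lambda/Z)^j\Big)\\
&=O(\Lambda^{R+1}Z^{R-1})=O(Z^{R-1/2}).
\end{aligned}$$

It remains to estimate $\mu$ and $\mathcal V$. The entries of all our tensors are polynomials in the $g_{ijk}$ with nonnegative coefficients, and every monomial has nonnegative expectation. So discarding terms can only lower an expectation.

In $\mathcal C_R$, keep only the set $S$ of the $R$ words whose last $m$ letters are all $1$. Replace the remaining $\mathcal X$-leaves by $\mathcal Y$. The result is $\mathcal W^{3^r}$, where $\mathcal W=L_{m-1}\cdots L_0(\mathcal V)$. Its entry $(1,1,1)$ contains the term $w_{111}^R$. By (6.2) and Jensen's inequality,
$$\mu\ge\mathbb E\|\mathcal V\|^{2R}\ge(\mathbb E\|\mathcal V\|^2)^R.$$
In particular, $\mathbb E\|\mathcal V\|^2\le\Lambda$.

The graph of $\mathcal V$ has $(n+1)/2$ indices of each colour, counting the free end. The three indices at the $\mathcal E$-leaf equal $1$, and the other indices of colour $1$ differ from $1$. So the entries of $\mathcal V$ are sums of $((d_1-1)d_2d_3)^{(n-1)/2}$ monomials in total. Each is a product of $n-1$ entries of $N^{-1/4}\mathcal G$, and has second moment at least $N^{-(n-1)/2}$. Thus
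$$\mathbb E\|\mathcal V\|^2\ge(1-1/d_1)^{(n-1)/2}.$$
By (4.1), $\mu\ge1-Rn/d_1\ge1/2$. □

**Theorem 6.3** *Assume (A1), (A2) and (A3), and fix $0\le\lambda\le1$. There is $\kappa>0$, depending only on $\epsilon$, such that for large $N$*
$$\mathbb P\big(|\rho(\mathcal X)-1|\le N^{-\kappa}\big)\ge1-N^{-\kappa}.$$
*The upper bound on $\rho(\mathcal X)$ holds without (A3).*

**Proof** Let $\Omega$ be the event that $\Delta\le Z^R/20$ and $\|\mathcal V\|\le N^{1/4}$. By Proposition 6.2 and Markov's inequality, $\Omega$ has probability $1-O(Z^{-1/2})$. On $\Omega$,
$$\|\mathcal P(\zeta)-\mu\zeta^R\mathcal E\|\le Z^R/20\qquad\text{for all complex }|\zeta|\le7Z.\tag{6.4}$$
By (6.1), it follows that $\|\mathcal P(\zeta)\|\le Z^{R+1}$ on this disc. In particular,
$$\rho(\mathcal X)^{Rn}=\rho(\mathcal P(0))\le Z^{R+1}.\tag{6.5}$$

We turn to the lower bound. On $\Omega$, (6.4) and $\mu\ge1/2$ give
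$$\|\mathcal P(Z)/(\mu Z^R)-\mathcal E\|\le1/10.$$
By Proposition 2.1, $\rho(\mathcal P(Z))\ge e^{-1/5}\mu Z^R\ge1$.

Apply Proposition 2.2 with $M=(R+1)\ln Z$ and $\eta=1/(8ZN^3)$. Then $\beta(\eta)M\le C(\ln N)^2$ for a constant $C$. So, on $\Omega$, the set of $t\in[0,1]$ with
$$\rho(\mathcal X+t\mathcal V)^{Rn}=\rho(\mathcal P(t))<e^{-C(\ln N)^2}$$
has measure at most $N^{-3}$. Let $t$ be uniform on $[0,N^{-2}]$ and independent of $\mathcal G$. Then
$$\mathbb P\Big(\rho(\mathcal X+t\mathcal V)^{Rn}<e^{-C(\ln N)^2}\Big)\le N^{-1}+O(Z^{-1/2}).\tag{6.6}$$

We now compare $\mathcal X+t\mathcal V$ with $\mathcal X$. Condition on $\mathcal Y$ and $t$. Then $\mathcal V$ is fixed, and the $g_{1jk}$ are still independent copies of $g$. Passing from $\mathcal X$ to $\mathcal X+t\mathcal V$ shifts $g_{1jk}$ by $N^{1/4}tv_{1jk}$ and changes nothing else.

By (A3), a shift by $u$ changes the density of $g$ by $O(|u|)$ in $L^1$. If $\|\mathcal V\|\le N^{1/4}$, the total variation distance between the two conditional distributions is therefore
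$$O\Big(N^{1/4}t\sum_{j,k}|v_{1jk}|\Big)=O\big(N^{3/4}t\|\mathcal V\|\big)=O(N^{-1}).$$
The event $\|\mathcal V\|>N^{1/4}$ has probability $O(Z^{-1/2})$. Hence the probability in (6.6) remains $O(Z^{-1/2})$ when $\mathcal X+t\mathcal V$ is replaced by $\mathcal X$.

Together with (6.5), this shows that
$$|\ln\rho(\mathcal X)|=O\big((\ln N)^2/n\big)$$
with probability $1-O(Z^{-1/2})$. Since $n$ has the order of $N^\delta$ and $Z^{-1/2}=N^{-\epsilon/144}$, we may take $\kappa=\delta/2$. □

## 7 Gelfand Limit of a Random Tensor

We can now state the main result.

**Theorem 7.1** *For each $\epsilon>0$ there is $\kappa>0$ with the following properties.*

*(i) Assume (A1), (A2) and (A3). For large $N$, with probability at least $1-N^{-\kappa}$,*
$$\big|N^{-1/4}\rho(\mathcal G)-1\big|\le N^{-\kappa}.$$

*(ii) Assume (A1), and let $\mathcal G$ have independent standard Gaussian entries. Fix $\lambda\ge0$, let $\mathbf x,\mathbf y,\mathbf z$ be deterministic unit vectors, and put $\mathcal A=N^{-1/4}\mathcal G+\lambda\,\mathbf x\circ\mathbf y\circ\mathbf z$. For large $N$, with probability at least $1-N^{-\kappa}$,*
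$$|\rho(\mathcal A)-\max\{1,\lambda\}|\le N^{-\kappa}.$$
*If $\lambda>1$, then with the same probability bound the tensors $\mathcal A^{3^m}/\|\mathcal A^{3^m}\|$ converge to a rank-one tensor within distance $N^{-\kappa}$ of $\mathbf x\circ\mathbf y\circ\mathbf z$.*

**Proof** Part (i) is Theorem 6.3 with $\lambda=0$. For (ii), choose orthogonal changes of basis that send $\mathbf x\circ\mathbf y\circ\mathbf z$ to $\mathcal E$. They preserve the distribution of $\mathcal G$ and commute with the cubic power. Now apply Theorems 5.1 and 6.3. □

Thus, under the assumptions of (i), $N^{-1/4}$ is the exact stability threshold for the cubic power. For fixed $\sigma>0$, with probability tending to one, the powers of $\sigma N^{-1/4}\mathcal G$ tend to zero if $\sigma<1$, and tend to infinity in norm if $\sigma>1$.

The exponent $1/2$ in (A1) cannot be improved.

**Example 7.2** Let $d_1=d_2=d$ and $d_3=1$, so that $\max_cd_c=N^{1/2}$. A tensor is then a matrix $A$, and its cubic power is $AA^\top A$. So its Gelfand limit is its largest singular value. For Gaussian entries this is $(2+o(1))\sqrt d=(2+o(1))N^{1/4}$ by [7]. Hence Theorem 7.1 fails for $\epsilon=0$.

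### 7.1 An Application: The Gap between the Gelfand Limit and Tensor Norms

In [14], a tensor norm is a norm on tensors of all sizes that is submultiplicative when two tensors are contracted. As in that paper, the contraction may be taken over any matching modes. Every tensor norm bounds the Gelfand limit from above, and it is asked there whether some tensor norm always comes arbitrarily close to it. For a typical large tensor, all tensor norms miss it by a power of the dimension.

**Proposition 7.3** *Let $\mathcal G\in\Re^{d\times d\times d}$ satisfy (A2) and (A3). With probability tending to one as $d\to\infty$, its spectral norm is $O(d^{1/2})$, its Gelfand limit is $(1+o(1))d^{3/4}$, and the infimum of $|||\mathcal G|||$ over all tensor norms is at least $(1-o(1))d$.*

**Proof** The first estimate is the bound of [17] for tensors with independent centered subgaussian entries. The second is Theorem 7.1 with $\epsilon=1/6$.

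For the third, contract $\mathcal G$ with itself over its last two modes. The result is a positive semidefinite $d\times d$ matrix $B$ with trace $\|\mathcal G\|^2$. A tensor norm restricts to a matrix norm, and a matrix norm is at least the spectral radius [10]. Hence
$$|||\mathcal G|||^2\ge|||B|||\ge\|\mathcal G\|^2/d.$$
By the law of large numbers, $\|\mathcal G\|^2=(1+o(1))d^3$. □

## 8 Final Remarks

Under (A1), (A2) and (A3), we found that the Gelfand limit of a random third order tensor with $N$ entries is asymptotic to $N^{1/4}$. For Gaussian entries, we also found the exact point at which a rank-one signal takes over. The lower bound did not require us to follow the powers of the noise beyond $O(\ln N)$ cubings. It came from a distant point on a line through the noise, at which all later powers can be controlled.

Three questions remain. First, our lower bound uses a density, so for entries $\pm1$ and $\lambda\le1$ we have proved only the upper bound. Second, when $d_1/(d_2d_3)$ tends to a positive constant, we do not know the limit of $N^{-1/4}\rho(\mathcal G)$ in general. Third, we have not treated symmetric random tensors, or the powers of higher odd order tensors defined in [14].

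## References

[1] Z. D. Bai, "Circular law", *Annals of Probability* 25 (1997) 494–529.

[2] Z. D. Bai and Y. Q. Yin, "Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang", *Probability Theory and Related Fields* 73 (1986) 555–569.

[3] G. Ben Arous, D. Z. Huang and J. Huang, "Long random matrices and tensor unfolding", arXiv:2110.10210.

[4] S. Carrozza and A. Tanasa, "$O(N)$ random tensor models", *Letters in Mathematical Physics* 106 (2016) 1531–1559.

[5] O. Evnin, "Melonic dominance and the largest eigenvalue of a large random tensor", arXiv:2003.11220.

[6] M. J. Feldman and D. Donoho, "Sharp recovery thresholds of tensor PCA spectral algorithms", *Advances in Neural Information Processing Systems* 36 (2023).

[7] S. Geman, "A limit theorem for the norm of random matrices", *Annals of Probability* 8 (1980) 252–261.

[8] S. Geman, "The spectral radius of large random matrices", *Annals of Probability* 14 (1986) 1318–1328.

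[9] R. Gurau, "The $1/N$ expansion of colored tensor models", *Annales Henri Poincaré* 12 (2011) 829–847.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, second edition, Cambridge University Press, 2012.

[11] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, revised edition, American Mathematical Society, 1980.

[12] B. Mohar and C. Thomassen, *Graphs on Surfaces*, Johns Hopkins University Press, 2001.

[13] M. Ouerfelli, M. Tamaazousti and V. Rivasseau, "Random tensor theory for tensor decomposition", *Proceedings of the AAAI Conference on Artificial Intelligence* 36 (2022).

[14] L. Qi, S. Hu, X. Zhang and Y. Chen, "Tensor norm, cubic power and Gelfand limit", arXiv:1909.10942.

[15] E. Richard and A. Montanari, "A statistical model for tensor PCA", *Advances in Neural Information Processing Systems* 27 (2014) 2897–2905.

[16] T. Tao, "Outliers in the spectrum of iid matrices with bounded rank perturbations", *Probability Theory and Related Fields* 155 (2013) 231–263.

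[17] R. Tomioka and T. Suzuki, "Spectral norm of random tensors", arXiv:1407.1870.
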